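\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\mce}{\mathcal{E}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mch}{\mathcal{H}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\ly}{Y^\star}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
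\DeclareMathOperator{\Leb}{Leb}

\title[Volatility inference under overwhelming spike noise]
{Sharp threshold and rate exponent for multivariate volatility inference under overwhelming uniform spike noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study volatility regression in dimension $d\ge2$ when almost all of $n$ high-frequency observations are spikes. The process is recorded modulo one. Each record is genuine with a known probability $N/n$, and is otherwise replaced by an independent uniform point. For a driftless model with a uniform starting point and a known H\"older covariate path, identifiable on every time interval, we prove that consistent estimation has a sharp threshold at
$N_c=c\,n^{2/(d+2)}(\log n)^{-d/(d+2)}$.
The constant $c$ is explicit. It depends on the smallest determinant of the spot volatility, and it involves the Euler--Gompertz constant for $d=2$ and $\pi/2$ for $d\ge3$. If $(N/N_c)^{1+2/d}\to\alpha<1$, the data are asymptotically pure noise. If $\alpha\in(1,\infty)$, the optimal rate is $N^{-(1-1/\alpha)/2+o(1)}$, and the exponent can be approached without knowing $\alpha$. We also reconstruct a continuous It\^o process with bounded drift and bounded, elliptic, H\"older stochastic volatility wherever its spot volatility is on the favorable side of the threshold.
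\end{abstract}

\maketitle

\section{Introduction}

Consider a $d$-dimensional continuous It\^o process
\begin{equation}\label{eq:model}
\ly_t=\ly_0+\int_0^t\mu_s\,ds+\int_0^tS_s^{1/2}\,dw_s,\qquad t\in[0,1],
\end{equation}
whose volatility matrix $S_t=S(X_t,\theta)$ is to be estimated from records at the times $t_j=j/n$, some of which are spikes. Eguchi and Masuda \cite{EM} proved that density-power and H\"older-based Gaussian quasi-likelihoods keep the rate $\sqrt n$ under finitely many spikes and jumps. Their simulations go beyond this theory and turn each record into a spike with a fixed probability. This raises a basic question: \emph{how many records must be genuine for the volatility to be estimable at all, and how accurately can it then be estimated?}

We answer the question for $d\ge2$ in the following model of uninformative spikes. The process is recorded modulo one. Each record is genuine with a known probability $q=N/n$, and is otherwise an independent uniform point of the torus. Suppose that $\mu=0$, that the starting point is uniform, that $X$ is a known H\"older path, and that $\theta$ is identifiable on every time interval. Put
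\begin{equation}\label{eq:zd}
z_2=\int_0^\infty\frac{e^{-u}}{1+u}\,du=0.5963\ldots,\qquad z_d=\frac\pi2\quad(d\ge3),
\end{equation}
\begin{equation}\label{eq:Nc}
N_c=\Big\{\pi(d+2)\big(1+\tfrac2d\big)^{d/2}z_d\,\min_t(\det S_t)^{1/d}\Big\}^{\frac d{d+2}}\frac{n^{2/(d+2)}}{(\log n)^{d/(d+2)}},
\end{equation}
and let $(N/N_c)^{1+2/d}\to\alpha\in(0,\infty)$. Theorem \ref{thm:main} shows that for $\alpha<1$ the sample cannot be distinguished from $n$ independent uniform points. For $\alpha>1$, it shows that the optimal rate for $\theta$ is
\[
N^{-\frac12(1-1/\alpha)+o(1)}.
\]
Thus a bounded change in the number of genuine records takes us from no information to a polynomial rate. The exponent varies continuously and is decided by the calmest moment of the observation period. In this regime $nq^2\to0$, so with high probability the sample does not contain a single uncontaminated increment.

The following lines of research are the closest to ours.
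\begin{itemize}
\item \textit{Outlier-robust volatility estimation.} Divergence-based estimators for diffusions are studied in \cite{LS,EM,NS}, and \cite{COP} treats pre-averaging under finitely many outliers. These methods are designed for samples in which the outliers form a small minority.
\item \textit{Paths hidden in noise.} Detection of smooth curves among uniform points is studied in \cite{ADH}, and that of lattice paths in Gaussian noise in \cite{ACHZ}. The tracking of a randomly moving target is related to directed polymers in \cite{KL,MN}, by physical arguments and simulation. The main object there is the path rather than its volatility.
\item \textit{The stochastic heat equation with L\'evy noise.} Our likelihood is a discrete-time analogue of its solution with Poisson noise. Berger, Chong and Lacoin \cite{BCL} proved that this equation is strongly intermittent at every noise intensity and in every dimension. The critical power $1+2/d$ and the presence of a logarithmic correction already appear in their work, which is the closest to ours mathematically. To our knowledge, neither the constants \eqref{eq:zd} nor estimation rates are obtained there.
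\end{itemize}

Our proof has three parts. First, the information is carried by clusters of genuine records whose time gaps range over many scales, and we compute the volume of the relevant cluster shapes exactly. The computation uses the equation of Derrida and Retaux \cite{DR} and its exponential solutions \cite{DR,HMP}. Second, we locate the path by compensated counts of such clusters, and we prove a matching entropy bound. Multilinear statistics of growing order were used for polymers in \cite{BL,BCL}, and the first step of our entropy bound is the size-biasing argument of \cite{Bir}. Third, a dimension-free heat-flow inequality turns the entropy bound into a bound on the Fisher information.

Section \ref{sec:model} gives the assumptions and introduces the cluster shapes. Section \ref{sec:est} constructs the estimators and states the two theorems. Appendix \ref{sec:aux} contains the auxiliary results, from which the theorems are deduced in Appendix \ref{sec:proof}.

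\subsection*{Basic notation}
We write $\T^d=\R^d/\mathbb Z^d$, and $\Leb$ for its uniform distribution. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, the distance to $0$ in $\T^d$, and the cardinality or volume of a set. The operator norm is $\|\cdot\|$, and $v^{\otimes2}=vv^\top$. We set $[m]=\{0,\dots,m\}$. The positive constants $c,C$ do not depend on $n$. Limits are for $n\to\infty$, and inequalities are asserted for large $n$.

\section{Volatility regression model with overwhelming spikes}\label{sec:model}

\subsection{Setup and assumptions}

Throughout, $d\ge2$. In \eqref{eq:model}, $w$ is a standard $(\mcf_t)$-Wiener process in $\R^d$, $\ly_0$ is $\mcf_0$-measurable, and $\mu$ and $S$ are progressively measurable. Let $B_j$ be Bernoulli variables with mean $q=q_n$, and let $U_j$ be uniform on $\T^d$. These variables are mutually independent and independent of $\mcf_1$. We observe
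\[
Y_j=\begin{cases}\ly_{t_j}\bmod\mathbb Z^d&\text{if }B_j=1,\\ U_j&\text{if }B_j=0,\end{cases}\qquad j=1,\dots,n.
\]
The value of $q$ is known, and the $B_j$ are not observed. We write
\[
N=nq,\qquad L=\log N,\qquad p=1+2/d.
\]

\begin{ass}[Number of genuine records]\label{A:q}
We have $N\to\infty$ and $nq^pL\to\beta\in(0,\infty)$.
\end{ass}

In particular,
\begin{equation}\label{eq:scale}
qN^{d/2}=(nq^p)^{d/2}\sim(\beta/L)^{d/2},\qquad \log n\sim(1+d/2)L.
\end{equation}

\begin{ass}[Coefficients]\label{A:coef}
There is a constant $K\ge1$ such that $|\mu_t|\le K$, $K^{-1}I_d\le S_t\le KI_d$ and $|S_t-S_s|\le K|t-s|^{1/K}$ for all $s,t\in[0,1]$.
\end{ass}

These two assumptions suffice for reconstructing the path. For the matching upper and lower bounds we specialize to a regression model.

\begin{ass}[Regression structure]\label{A:reg}
We have $\mu=0$, $\ly_0$ is uniform on $[0,1)^d$, and $S_t=S(X_t,\theta)$. The covariate $X:[0,1]\to\R^{d'}$ is known, non-random and H\"older continuous. The parameter ranges over a compact convex subset $\Theta$ of a Euclidean space. The function $S(x,\theta)$ is positive definite and of class $\mathcal C^1$ on a neighborhood of $\R^{d'}\times\Theta$.
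\end{ass}

This implies Assumption \ref{A:coef} with $K$ independent of $\theta$.

\begin{ass}[Identifiability]\label{A:id}
For every interval $I\subset[0,1]$ of positive length, the map $\theta\mapsto(S(X_t,\theta))_{t\in I}$ is injective on $\Theta$ and has an injective differential at each point of $\Theta$.
\end{ass}

One example is an unknown constant matrix. Another is $S(x,\theta)=\exp(\theta^\top x)I_d$ with the trigonometric covariate used in the simulations of \cite{EM}.

For a positive definite matrix $S$, define
\begin{equation}\label{eq:alpha}
\kappa(S)=\frac1{2\pi p^{d/2}(\det S)^{1/d}},\qquad \alpha(S)=\frac{\beta\kappa(S)}{z_d}.
\end{equation}
The $p$th power of the $N_d(0,tS)$-density has integral $\kappa(S)/t$. Hence $\kappa$ is the normalizing integral of the density-power divergence at the tuning parameter $2/d$.

\subsection{Preliminary observation: multiscale patterns}\label{sec:pattern}

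We regard $x\in\R^m$ as a \emph{pattern} of $m+1$ ordered times, labeled by $[m]$, whose $i$th gap has length $N^{x_i-1}$. For $i<i'$, put $x(i,i')=x(i',i)=\max_{i<l\le i'}x_l$. For a nonempty set $I=\{i_0<\dots<i_r\}\subset[m]$, let
\[
s_x(I)=\sum_{l=1}^rx(i_{l-1},i_l),\qquad s_x=s_x([m])=\sum_{i=1}^mx_i,\qquad D(x)=\max_{I\ne\emptyset}\{-s_x(I)\}.
\]
Singletons give $D(x)\ge0$, and $D=0$ if $m=0$. By considering the neighbors of $i$ in $I$, we see that
\begin{equation}\label{eq:incr}
s_x(I\cup\{i\})-s_x(I)=\min_{i'\in I}x(i,i'),\qquad i\notin I\neq\emptyset.
\end{equation}
We call $x$ \emph{tight} if $D(x)=-s_x$. For $d=2$, define
\[
\mca_m=\mca'_m=\{x\in(-\infty,1]^m:\ D(x)\le1\}.
\]
For $d\ge3$, define
\begin{align*}
\mca_m&=\{x\in(-\infty,1]^m:\ D(x)\le1,\ x\text{ is tight}\},\\
\mca'_m&=\{x\in(-\infty,1]^m:\ D(x)\le1,\ s_x(I)\ge s_x\text{ whenever }0,m\in I\}.
\end{align*}

\begin{lem}\label{lem:vol}
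As $m\to\infty$, both $|\mca_m|^{1/m}$ and $|\mca'_m|^{1/m}$ converge to $1/z_d$.
\end{lem}

The proof is in Appendix \ref{sec:vol}. The following explanation of its role is heuristic and is not used later. In a time window of length $N^{\ell-1}$, the genuine records form the subpattern $I$ about $N^{\ell+s_x(I)}$ times on average. As with small subgraphs of a random graph \cite{Bol}, the pattern actually occurs only if all these counts are large, that is, if $D(x)\le\ell$. Near the path, the spikes imitate the pattern about $N^{(1+d/2)(\ell+s_x)}$ times. The squared signal-to-noise ratio is therefore $N^{(1-d/2)(\ell+s_x)}$, up to logarithms. For $d=2$ all occurring patterns are equally useful, while for $d\ge3$ only the tight ones with $s_x\approx-\ell$ are. By the lemma there are about $(L\ell/z_d)^m$ useful shapes, and each contributes about $(\beta\kappa(S)/L)^m$. The path should thus become visible when $\ell\,\alpha(S)>1$.

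\section{Estimation through compensated pattern counts}\label{sec:est}

\subsection{Pattern counts}\label{sec:count}

The construction depends on $K$ and on two numbers $a>1$ and $\bar\ell\in(1/a,1)$. Fix $\ell\in(1/a,\bar\ell)$ and put $\sfP_0=(e^{1-1/p}/p)^{d/2}$. Choose $\upsilon\in(0,1/p)$, $\sfP\in(0,(\upsilon e^{1-\upsilon})^{d/2})$ and $\eta>0$ such that
\begin{equation}\label{eq:const}
\ell a(\sfP/\sfP_0)^p>1,\qquad(1+\eta)\sqrt\upsilon+\eta\le p^{-1/2}.
\end{equation}
Let $\mathcal K=\{S:K^{-1}I_d\le S\le KI_d,\ \alpha(S)\ge a\}$. Choose a finite set $\mathcal S\subset\mathcal K$ such that every $S\in\mathcal K$ \emph{matches} some $S_0\in\mathcal S$, meaning that $\|S_0^{-1/2}S^{1/2}\|\le1+\eta$.

Set $m=\lceil L^{1/8}\rceil$, $\delta=L^{-1/4}$, and
\[
\mcx=\ell\mca_m\quad(d=2),\qquad \mcx=\ell\mca_m-(\delta,\dots,\delta)\quad(d\ge3).
\]
Each $x\in\mcx$ \emph{produces} a vector $h$ of lags $h_i=\lfloor N^{x_i}/q\rfloor$. These lags are positive by \eqref{eq:scale}, because $x_i\ge-\ell-\delta$. Classify the lag vectors so produced by the integer part of $\log\prod_i(qh_i)$, and let $\mch$ be a class that maximizes $\sum_{h\in\mch}\prod_ih_i^{-1}$. Then $R\le\prod_i(qh_i)\le eR$ on $\mch$, where $\log R$ is the integer of that class. Define
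\[
k=\begin{cases}\lceil N^{\ell+\delta}/q\rceil&(d=2),\\[1mm] \lceil L/(q^{m+1}|\mch|\sfP^m)\rceil&(d\ge3),\end{cases}
\qquad\tau=\frac kn,\qquad M_0=q^{m+1}k|\mch|\sfP^m.
\]

A \emph{window} is a set of $2k$ consecutive indices. Its \emph{tuples} are the vectors $\bj=(j_0,\dots,j_m)$ such that $j_0$ is among its first $k$ indices and $(j_i-j_{i-1})_{i=1}^m\in\mch$. A \emph{cell} is a ball in $\T^d$ of radius $r_n=L^3\sqrt\tau$. Given $S_0\in\mathcal S$, a window and a cell $\mathsf B$, let $|y|_{S_0}=\min_{v\in\mathbb Z^d}|S_0^{-1/2}(y+v)|$ and
\[
f_\bj(y_0,\dots,y_m)=\mathbf 1\bigg\{y_0\in\mathsf B,\ \ \sum_{i=1}^m\frac{|y_i-y_{i-1}|_{S_0}^2}{t_{j_i}-t_{j_{i-1}}}\le\frac{dm}p\bigg\}.
\]
With $\delta_y$ denoting the Dirac measure, the \emph{compensated pattern count} is
\begin{equation}\label{eq:W}
\W=\sum_\bj\int f_\bj\,d(\nu_{j_0}\otimes\dots\otimes\nu_{j_m}),\qquad\nu_j=\delta_{Y_j}-(1-q)\Leb.
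\end{equation}

\subsection{Locating rule and estimator}\label{sec:rule}

Let $\Delta=\lceil nN^{\bar\ell-1}\rceil/n$, and call $(b\Delta,(b+1)\Delta]\subset[0,1]$ the \emph{block} $b$. Place $\lceil L^2\rceil$ consecutive disjoint windows at the beginning of each block. Lemma \ref{lem:count} shows that the tuples fit in their windows and that the windows fit in the block. Fix at most $n^d$ cells such that every point of $\T^d$ is within $r_n/2$ of one of their centers.

A cell is \emph{accepted} in a block if, for some $S_0\in\mathcal S$, we have $\W>M_0/2$ in more than half of the windows. The rule returns the center of the first accepted cell, and it \emph{abstains} if there is none. We symmetrize the rule as follows. Draw independent uniform signs $\epsilon_b$ and uniform points $V_b\in\T^d$, and apply the rule in block $b$ to the data $\epsilon_bY_j+V_b$. If it returns $y$, set $\hat y_b=\epsilon_b(y-V_b)$. Let $\hat\xi_b\in\R^d$ be a shortest representative of $\hat y_{b+1}-\hat y_b$.

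Under Assumption \ref{A:reg} we estimate $\theta$ as follows. Fix $\ve\in(0,1)$ and an integer $g>3/\ve$. For $i=2,\dots,g-1$, run the rule with $(a,\bar\ell)=(g/(i-1),\,i/g)$, and call this \emph{level} $i$. Partition $[0,1]$ into finitely many intervals on which $1/\alpha(S(X_t,\theta))$ oscillates by at most $1/g$ for every $\theta$. Select the lowest level at which one of these intervals, say $I=[s,s']$, contains no abstaining block. At this level, define
\begin{equation}\label{eq:Vhat}
\hat\Psi(t)=\sum_b\hat\xi_b(\hat\xi_{b-1}+\hat\xi_b+\hat\xi_{b+1})^\top,\qquad
\Psi_\theta(t)=\int_s^tS(X_u,\theta)\,du,\qquad t\in I,
\end{equation}
where the sum is over those $b$ for which the blocks $b-1,\dots,b+2$ lie in $[s,t]$. The correction by neighboring increments is due to Zhou \cite{Zhou}. Let $\hat\theta_n$ be a measurable minimizer of $\|\hat\Psi-\Psi_\theta\|_{L^2(I)}$ over $\Theta$. If no level can be selected, let $\hat\theta_n$ be a fixed point of $\Theta$.

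\subsection{Main results}

Let $P_{n,\theta}$ be the law of $(Y_1,\dots,Y_n)$, and let $Q_n=\Leb^{\otimes n}$. Put
\[
\alpha^*(\theta)=\max_{t\in[0,1]}\alpha(S(X_t,\theta)),\qquad\rho(\theta)=\frac12\Big(1-\frac1{\alpha^*(\theta)}\Big)_+.
\]
By \eqref{eq:scale}, $\alpha^*(\theta)=\lim(N/N_c)^{p}$ with $N_c$ given by \eqref{eq:Nc}.

\begin{thm}\label{thm:main}
Let $d\ge2$, let Assumptions \ref{A:q} and \ref{A:reg} hold, and let $\ve\in(0,1)$.
\begin{enumerate}
\item If $\alpha^*(\theta)<1$, then $\KL(P_{n,\theta}\|Q_n)=O(1/\log n)$. In particular, no estimator is consistent at two distinct parameter values with this property.
\item If $\theta,\theta_n\in\Theta$ and $|\theta_n-\theta|\le N^{-\rho(\theta)-\ve}$, then the total variation distance between $P_{n,\theta_n}$ and $P_{n,\theta}$ tends to $0$.
\item If Assumption \ref{A:id} also holds, then the randomized estimator $\hat\theta_n$ satisfies
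\[
\sup_{\theta\in\Theta}P_\theta\big[\,|\hat\theta_n-\theta|>N^{-\rho(\theta)+\ve}\,\big]\to0.
\]
\end{enumerate}
\end{thm}

Parts (2) and (3) identify $\rho(\theta)$ as the local minimax exponent at every $\theta$. The next theorem needs no parametric model, and the volatility may depend on $\ly$ itself.

\begin{thm}\label{thm:path}
Let $d\ge2$, let Assumptions \ref{A:q} and \ref{A:coef} hold, and let $a>1$ and $\bar\ell\in(1/a,1)$. With probability tending to $1$, uniformly over all processes with the given $K$, the following hold simultaneously for all blocks $b$.
\begin{enumerate}
\item Either the rule abstains or $|\hat y_b-\ly_{b\Delta}|\le\sqrt\Delta$ in $\T^d$.
\item If $\alpha(S_{b\Delta})\ge a$, the rule does not abstain.
\end{enumerate}
Moreover, for every fixed interval $I$ there is an estimator that converges in probability to $\int_IS_t\,dt$ on the event $\{\inf_{t\in I}\alpha(S_t)\ge a\}$.
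\end{thm}

\begin{rem}
We can lower $q$ by replacing randomly chosen records with new uniform points. Hence Theorem \ref{thm:main} also gives impossibility when $N/N_c\to0$, and consistency when $N/N_c\to\infty$. If the records lie in $\R^d$ and the spikes are uniform on the unit cube, reduction modulo one gives our model, so the positive results apply there as well.
\end{rem}

\begin{rem}
We do not determine the factor $N^{o(1)}$ in the rate, nor whether consistency is possible when $\alpha^*(\theta)=1$. The estimator serves to establish the limit of what is possible. Its approximations converge at logarithmic speed, and we make no claim about its computational cost or finite-sample performance.
\end{rem}

\appendix

\section{Auxiliary results}\label{sec:aux}

\subsection{Volume of the patterns: proof of Lemma \ref{lem:vol}}\label{sec:vol}

Write $x=(x',r,x'')$, where $r$ is a largest coordinate and $x'$ or $x''$ may be empty. A subset of the points lies on one side of the gap $r$ or on both sides. Therefore
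\begin{equation}\label{eq:Drec}
D(x)=\max\{D(x'),\,D(x''),\,D(x')+D(x'')-r\}.
\end{equation}
This has two consequences. First,
\begin{equation}\label{eq:add}
(D(x)-r)_+=(D(x')-r)_++(D(x'')-r)_+.
\end{equation}
Second, $-s_x\le D(x')+D(x'')-r\le D(x)$, so that
\begin{equation}\label{eq:tight}
x\text{ is tight}\iff x',x''\text{ are tight and }\min\{D(x'),D(x'')\}\ge r.
\end{equation}

For $t\ge0$, consider Lebesgue measure on $(-\infty,t]^m$, restricted to tight patterns if $d\ge3$. Let $\pi_{t,m}$ be its image under $x\mapsto(D(x)-t)_+$, with $\pi_{t,0}=\delta_0$. These measures are locally finite because $D(x)\ge-\min_ix_i$. Form the formal power series $\pi_t=\sum_mz^m\pi_{t,m}$. By \eqref{eq:incr}, every pattern with nonpositive coordinates is tight, and so $\pi_0=\delta_0+ze^{zy}dy$.

Let $\mathcal T_t$ denote the image under $y\mapsto(y-t)_+$. Decomposing according to the largest coordinate and using \eqref{eq:add} and \eqref{eq:tight}, we obtain
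\begin{equation}\label{eq:DR}
\pi_t=\mathcal T_t\pi_0+z\int_0^t\mathcal T_{t-r}(\tilde\pi_r*\tilde\pi_r)\,dr.
\end{equation}
Here $\tilde\pi_r=\pi_r$ if $d=2$. If $d\ge3$, then $\tilde\pi_r$ is the restriction of $\pi_r$ to $(0,\infty)$, since the tight patterns with $D=r>0$ form a null set. Equation \eqref{eq:DR} determines the coefficients $\pi_{t,m}$ recursively.

Put $\iota=\mathbf 1\{d=2\}$. A series $c(t)\delta_0+f(t,y)dy$ with polynomial coefficients and initial value $\pi_0$ solves \eqref{eq:DR} if
\[
\partial_tf=\partial_yf+z(f*f+2\iota cf),\qquad\partial_tc=f(t,0)+\iota zc^2.
\]
Substitution shows that $c(t)=\sfc(zt)$ and $f(t,y)=z\,\sfa(zt)\exp\{z\,\sfb(zt)y\}$ give a solution, where
\[
\sfa'=\sfa\sfb+2\iota\sfa\sfc,\qquad\sfb'=\sfa,\qquad\sfc'=\sfa+\iota\sfc^2,\qquad\sfa(0)=\sfb(0)=\sfc(0)=1.
\]
The atom of $\pi_1$ at $0$ yields $\sum_m|\mca_m|z^m=\sfc(z)$.

\emph{The case $d=2$.} We have $(\sfa-\sfb\sfc)'=\sfc(\sfa-\sfb\sfc)$, so $\sfa=\sfb\sfc$. Then $(\sfc/\sfb)'=\sfc=(\log\sfb)'$, which gives
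\[
\sfc=\sfb(1+\log\sfb),\qquad\sfb'=\sfb^2(1+\log\sfb).
\]
The solution is analytic along the positive axis until it explodes at $\int_1^\infty db/\{b^2(1+\log b)\}=z_2$. By Pringsheim's theorem, the radius of convergence of $\sfc$ is $z_2$. Since $\mca_{m+m'}\subset\mca_m\times\mca_{m'}$, the limit of $|\mca_m|^{1/m}$ exists, and it equals $1/z_2$.

\emph{The case $d\ge3$.} Now $\sfb=\sfc=\tan(z/2+\pi/4)$ and $\sfa=(1+\sfb^2)/2$. The only singularity of $\sfc$ in $|z|<3\pi/2$ is a simple pole at $\pi/2$. Hence $|\mca_m|^{1/m}\to2/\pi$.

It remains to bound the volume of $\mca'_m\supset\mca_m$ from above. Given $x\in\mca'_m$ and $x_0,x_{m+1}\in[-2,-1]$, form $\tilde x=(x_0,x,x_{m+1})$, whose points are $-1,\dots,m+1$. By \eqref{eq:incr}, enlarging a nonempty set so that it contains $-1$ and $0$ does not increase $s_{\tilde x}$: the first of the two points costs at most $1$, and the second at most $-1$. The same holds for $m$ and $m+1$. Thus $s_{\tilde x}(\cdot)$ has a minimizer containing these four points. By the definition of $\mca'_m$, the pattern $\tilde x$ is then tight, and $D(\tilde x)\le5$. Consequently $|\mca'_m|\le\pi_{1,m+2}([0,4])$. The series
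\[
\pi_1([0,4])=\sfc(z)+z\sfa(z)\int_0^4e^{z\sfb(z)y}dy
\]
is analytic in $|z|<\pi/2$, which completes the proof. \qed

\subsection{Entropy of the sample}

\begin{lem}\label{lem:KL}
Let Assumption \ref{A:q} hold. Suppose that $\mu=0$, that $\ly_0$ is uniform on $[0,1)^d$, and that $S_t$ is non-random, continuous and positive definite. Let $P_n$ be the law of the sample and $\bar\alpha=\max_t\alpha(S_t)$. If $\ell\in(0,1]$ and $\ell\bar\alpha<1$, then $\KL(P_n\|Q_n)=O(LN^{1-\ell})$. If $\bar\alpha<1$, then $\KL(P_n\|Q_n)=O(1/L)$.
\end{lem}

\begin{proof}
The symbols $\ell,\tau,m,\delta,\eta$ in this proof are unrelated to those of Section \ref{sec:count}. Here $m$, $\delta$ and $\eta$ are fixed constants, chosen in Step 4.

\emph{Step 1: reduction to the genuine records.}
Let $\phi_{s,t}$ be the density of $\ly_t-\ly_s$ on $\T^d$. It is a wrapped Gaussian density, so there is a constant $c_0$ such that
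\begin{equation}\label{eq:heat}
c_0^{-1}u^{-d/2}e^{-c_0|y|^2/u}\le\phi_{s,s+u}(y)\le c_0u^{-d/2}e^{-|y|^2/(c_0u)}.
\end{equation}
For $\Gamma\subset\{1,\dots,n\}$, let $\phi_\Gamma$ be the joint density of $(\ly_{t_j})_{j\in\Gamma}$. It is the product of the transition densities over the gaps of $\Gamma$, and it equals $1$ if $|\Gamma|\le1$. Let $A=\{j:B_j=1\}$. The density of $P_n$ is $\sum_\Gamma P[A=\Gamma]\phi_\Gamma$. Given $(A,\ly)$, integrating out the spikes turns $\phi_\Gamma(Y)$ into $\phi_{\Gamma\cap A}(\ly)$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\KL(P_n\|Q_n)\le E\Big[\log\sum_{\Gamma\subset A}q^{|\Gamma|}\phi_\Gamma(\ly)\Big].
\end{equation}

Let $\tau=N^{\ell-1}$. Split the indices into $O(1/\tau)$ sets $\J$ of at most $n\tau$ consecutive indices, using a single set if $\ell=1$. Put
\[
v(\emptyset)=1,\qquad v(\Gamma)=\tau^{-d/2}q^{|\Gamma|}\phi_\Gamma(\ly)\quad(\Gamma\neq\emptyset),\qquad Z_\J=\sum_{\Gamma\subset A\cap\J}v(\Gamma).
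\]
A transition density between two different sets $\J$ is at most $c_0n^{d/2}$. The sum in \eqref{eq:jensen} is thus at most $\prod_\J(c_0n^{d/2}Z_\J)$, and it equals $Z_\J$ when $\ell=1$. Both assertions follow once we prove that, uniformly in $\J$,
\begin{equation}\label{eq:goal}
E[\log Z_\J]=O(1/L).
\end{equation}

\emph{Step 2: two comparison subsets.}
Let $\emptyset\ne\Gamma\subset\J$. Starting from the left, divide $\Gamma$ into groups of $m+1$ consecutive elements, leaving at most $m$ elements over. Each group has a pattern $x\in(-\infty,\ell]^m$, defined by writing its time gaps as $N^{x_i-1}$. Let $\mathcal R$ be the compact set of all $x\in(-\infty,\ell]^m$ such that
\begin{itemize}
\item[(a)] $D(x)\le\ell+\delta$;
\item[(b)] if $d\ge3$, then $s_x(I)\ge s_x-\delta$ whenever $0,m\in I$.
\end{itemize}
Let $n(\Gamma)$ be the number of groups whose pattern is not in $\mathcal R$. We define two subsets of $\Gamma$, which depend on the times only. From each group violating (a), take a subset attaining $D(x)$, and let $\Gamma''$ be the union of these subsets. In each group satisfying (a) and violating (b), keep only a subset $I$ that witnesses the violation. Keep all other elements of $\Gamma$, and call the result $\Gamma'$. For $d=2$ we have $\Gamma'=\Gamma$.

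Let $\mce(\Gamma)$ be the sum of $|\ly_t-\ly_s|^2/(t-s)$ over the gaps $(s,t)$ of $\Gamma$, with distances in $\T^d$. By the triangle and Cauchy--Schwarz inequalities, $\mce$ increases with $\Gamma$. By \eqref{eq:scale} and \eqref{eq:heat}, for $u=N^{x-1}$,
\[
N^{-dx/2-o(1)}e^{-c_0|y|^2/u}\le q\,\phi_{s,s+u}(y)\le N^{-dx/2+o(1)}.
\]
The time between the points $i$ and $i'$ of a group is $N^{x(i,i')-1+o(1)}$. Apart from exponential factors, each reduced group therefore contributes at most $N^{-\frac d2(s_x-s_x(I))+o(1)}$ to $v(\Gamma)/v(\Gamma')$. The first point of each subset in $\Gamma''$ carries either the factor $q\tau^{-d/2}$ or a transition over a time at most $\tau$. Each such subset thus contributes at least $N^{\frac d2(D(x)-\ell)-o(1)}$ to $v(\Gamma'')$, again apart from exponential factors. Altogether,
\begin{equation}\label{eq:penalty}
\frac{v(\Gamma)}{v(\Gamma')\,v(\Gamma'')}\le e^{2c_0\mce(\Gamma)}N^{-\delta n(\Gamma)/2}.
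\end{equation}

\emph{Step 3: a fractional moment.}
Take $\gamma\in(0,p-1)$, with $\gamma<2-p$ if $d\ge3$, and put $\vartheta=2-p+\gamma\in(0,1)$. For $Z\ge1$ we have $(1-\vartheta)\log Z\le Z^{1-\vartheta}-1\le(Z-1)Z^{-\vartheta}$. If $\Gamma\subset A\cap\J$, then $Z_\J$ dominates each of $v(\Gamma)$, $v(\Gamma')$ and $v(\Gamma'')$, so that
\[
Z_\J^\vartheta\ge v(\Gamma)^{2-p-\gamma}v(\Gamma')^\gamma v(\Gamma'')^\gamma.
\]
For $d=2$ the first two factors cancel. Since $P[\Gamma\subset A]=q^{|\Gamma|}$ and $(p-1)d/2=1$, we get from \eqref{eq:penalty} that
\begin{equation}\label{eq:frac}
(1-\vartheta)E[\log Z_\J]\le\frac1\tau\sum_{\emptyset\ne\Gamma\subset\J}q^{p|\Gamma|}N^{-\gamma\delta n(\Gamma)/2}\int\phi_\Gamma^p\,e^{2c_0\gamma\mce(\Gamma)}.
\end{equation}
The integral, taken over $(\T^d)^\Gamma$, factorizes over the gaps of $\Gamma$.

\emph{Step 4: summation.}
Let $\bar\kappa=\max_t\kappa(S_t)$, and choose $\eta>0$ so that $\bar\beta=(1+\eta)\beta\bar\kappa$ satisfies $\bar\beta\ell<z_d$. By the concavity of $\det^{1/d}$, the value of $\kappa$ at any time average of $S$ is at most $\bar\kappa$. Rescale $y$ by $\sqrt u$ and use the domination \eqref{eq:heat}. This shows that, for sufficiently small constants $\gamma,u_0>0$,
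\[
u\int\phi_{s,s+u}(y)^pe^{2c_0\gamma|y|^2/u}dy\le\begin{cases}(1+\eta)\bar\kappa&(u\le u_0),\\C&(u>u_0).\end{cases}
\]
Including one factor $q^p$, a gap of $h$ indices thus has weight at most $\omega(h)$, where $\omega(h)=(1+\eta)\bar\kappa\,nq^p/h$ for $h\le nu_0$ and $\omega(h)=Cnq^p/h$ otherwise. Let $\omega_n$ be the measure with mass $\omega(h)$ at $\log(qh)/L$ for each $1\le h\le n\tau$. By Assumption \ref{A:q}, $\omega_n$ converges weakly to $\bar\beta$ times Lebesgue measure on $[-d/2,\ell]$. Its total mass is eventually at most $\Lambda=1+\bar\beta(1+d/2)$.

By Lemma \ref{lem:vol}, we can fix $m$ with $\Lambda(\bar\beta\ell)^m|\mca'_m|<1/2$. Since $\mathcal R$ decreases to $\ell\mca'_m$ as $\delta\downarrow0$, we can then fix $\delta$ with $\Lambda\bar\beta^m|\mathcal R|<1/2$. The total weight of the $m$ gaps within one group is at most
\[
\omega_n^{\otimes m}(\mathcal R)+\Lambda^mN^{-\gamma\delta/2}.
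\]
As $\mathcal R$ is closed, this is eventually at most $1/(2\Lambda)$. A set $\Gamma$ with $i$ groups has one of $m+1$ cardinalities and at most $i+m$ gaps outside its groups. Its first index has at most $n\tau$ choices. The right-hand side of \eqref{eq:frac} is therefore at most
\[
nq^p(m+1)\Lambda^m\sum_{i\ge0}2^{-i}=O(1/L).
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{From entropy to Fisher information}

Consider a flat torus of any dimension, with its uniform probability measure. For a smooth positive density $u_0$, let $u_t$ be its convolution with $N(0,tI)$. Write $\Ent(u)=\int u\log u\ge0$ and $\mci(t)=\int u_t|\nabla\log u_t|^2$. We use the classical identities (see \cite{BGL})
\begin{equation}\label{eq:bruijn}
\frac d{dt}\Ent(u_t)=-\frac12\mci(t),\qquad\mci'(t)=-\int u_t|\nabla^2\log u_t|^2.
\end{equation}

\begin{lem}\label{lem:fisher}
For every symmetric matrix $A$ and every $\varsigma>0$,
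\[
\int\frac{\{\tr(A\nabla^2u_{2\varsigma})\}^2}{u_{2\varsigma}}\le\frac{2\|A\|^2}{\varsigma^2}\Ent(u_0).
\]
\end{lem}

\begin{proof}
Let $F(t)=\int\{\tr(A\nabla^2u_t)\}^2/u_t$. Convolution commutes with differentiation and $(x,y)\mapsto x^2/y$ is convex, so $F$ is nonincreasing. Put $G=\nabla^2\log u_t$ and $\xi=A\nabla\log u_t$. Then $\tr(A\nabla^2u_t)=\operatorname{div}(u_t\xi)$, and two integrations by parts give
\[
F(t)=-\int u_t\,\xi^\top\nabla\big(\operatorname{div}\xi+\xi^\top\nabla\log u_t\big)=\int u_t\big\{\tr(AGAG)-\xi^\top G\xi\big\}.
\]
After periodic extension, $e^{|y|^2/(2t)}u_t(y)$ is the Laplace transform of a positive measure, and hence is log-convex. This gives $G\ge-I/t$, the flat case of Hamilton's inequality \cite{Ham}. By \eqref{eq:bruijn}, $F(t)\le\|A\|^2\{-\mci'(t)+\mci(t)/t\}$. We integrate over $[\varsigma,2\varsigma]$ and use that $\mci$ is nonincreasing:
\[
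\varsigma F(2\varsigma)\le\|A\|^2\Big\{\mci(\varsigma)+\frac1\varsigma\int_\varsigma^{2\varsigma}\mci\Big\}\le\frac{\|A\|^2}\varsigma\int_0^{2\varsigma}\mci\le\frac{2\|A\|^2}\varsigma\Ent(u_0).\qedhere
\]
\end{proof}

\subsection{Fluctuation of the pattern count}

We return to the notation of Section \ref{sec:count}. For given $S_0$, window and cell, put
\[
M=E[\W\,|\,\mcf_1]=q^{m+1}\sum_\bj f_\bj(\ly_{t_{j_0}},\dots,\ly_{t_{j_m}}).
\]

\begin{lem}\label{lem:count}
Under Assumption \ref{A:q}, we have $M_0\to\infty$, $\tau\le N^{\ell-1+o(1)}$, and $\sum_ih_i\le kN^{-\delta/2}$ for all $h\in\mch$. Moreover,
\begin{equation}\label{eq:fluct}
E[(\W-M)^2\,|\,\mcf_1]^{1/2}\le\sqrt M+o(M_0),
\end{equation}
where the last term is non-random and uniform in the path, $S_0$, the window and the cell.
\end{lem}

\begin{proof}
We write $\preceq$ for an inequality up to a factor $L^{Cm}$, and $\approx$ when it holds in both directions. Note that $L^{Cm}=N^{o(\delta)}$, $\log L=o(m)$ and $m\delta\to0$.

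\emph{Step 1: sizes.}
Put $H=q^m|\mch|/R$ and define $\lambda$ by $N^\lambda=qk=N\tau$. Then $M_0=N^\lambda RH\sfP^m$. The set of $x$ producing a given $h$ has volume at most $\prod_i(Lh_i)^{-1}$, and $\mch$ was selected from at most $3mL$ classes. Furthermore, $H$ lies between $\sum_{\mch}\prod_ih_i^{-1}$ and $e$ times this sum. Lemma \ref{lem:vol} now gives
\begin{equation}\label{eq:H}
(L\ell/z_d)^me^{-o(m)}\le H\le e(1+\log n)^m.
\end{equation}
If $x\in\mcx$ produces an element of $\mch$, then $R\approx N^{s_x}$, and so
\begin{equation}\label{eq:M0}
M_0\approx N^{\lambda+s_x}.
\end{equation}

For $d=2$, we have $\lambda=\ell+\delta+o(\delta)$, $s_x\ge-\ell$ and $\max_ix_i\le\ell$. For $d\ge3$, we have $s_x\le0$, so the number rounded up in the definition of $k$ tends to infinity, and $M_0\sim L$. Hence $\lambda=-s_x+o(\delta)\le\ell+o(1)$ in this case. By \eqref{eq:Drec} and \eqref{eq:tight}, the coordinates of a tight pattern $x^0$ are at most $D(x^0)=-s_{x^0}$, which gives $\max_ix_i\le-s_x-\delta$. In both cases $\max_ix_i\le\lambda-\delta+o(\delta)$, and the first three assertions follow.

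\emph{Step 2: decomposition.}
We condition on $\mcf_1$ and write $\nu_j=\nu_j^1+\nu_j^2+\nu_j^3$, where
\[
\nu^1_j=q\,\delta_{\ly_{t_j}},\qquad\nu^2_j=(B_j-q)\delta_{\ly_{t_j}},\qquad\nu^3_j=(1-B_j)\delta_{U_j}-(1-q)\Leb.
\]
The last two measures are centered, and $E[(\int\psi\,d\nu_j^3)^2]\le\int\psi^2$. The same inequality holds for products of the $\nu_j^3$ over distinct indices. Expanding \eqref{eq:W} gives one term for each partition $(I_1,I_2,I_3)$ of $[m]$, in which the coordinates in $I_l$ are integrated against $\nu^l$.

Put $F=I_2\cup I_3$ and $T=I_1\cup I_2$. For a fixed partition, summands with different subtuples $\bj_F=(j_i)_{i\in F}$ are orthogonal, because some centered factor occurs in only one of them. The term with $I_1=[m]$ equals $M$. The term with $I_2=[m]$ has second moment at most $M$. We show that the $L^2$ norms of the remaining terms add up to $o(M_0)$.

\emph{Step 3: the term with $I_3=[m]$.}
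Its second moment is at most $\sum_\bj\int f_\bj$. A ball of radius $\sqrt{dm/p}$ in $\R^{dm}$ has volume at most $(2\pi e/p)^{dm/2}$. With $\sfV=(\det S_0)^{1/2}(2\pi e/p)^{d/2}$, we obtain
\begin{align*}
\sum_\bj\int f_\bj&\le Ck|\mch|\,r_n^d\,\sfV^m(R/N^m)^{d/2}\\
&=CL^{3d}(nq^p)^{-d(m+1)/2}M_0^{1+d/2}\big\{H(\sfP^p\sfV^{-2/d})^m\big\}^{-d/2}.
\end{align*}
Since $\sfP_0^p=e\,p^{-1-d/2}$, we have $\sfP_0^p\sfV^{-2/d}=\kappa(S_0)$. By \eqref{eq:H}, \eqref{eq:const} and Assumption \ref{A:q}, the last display is at most
\[
M_0^{1+d/2}\big\{\ell\,\alpha(S_0)(\sfP/\sfP_0)^p\big\}^{-dm/2}e^{o(m)}\le M_0^{1+d/2}e^{-cm}.
\]
This is $o(M_0^2)$. For $d=2$ that is immediate, and for $d\ge3$ it follows from $M_0\sim L$.

\emph{Step 4: the mixed terms.}
Here $F$ and $T$ are nonempty, their union is $[m]$, and they are not both equal to $[m]$. Subdivide $\mch$ according to the vector $(\lfloor\log h_i\rfloor)_{i\le m}$. There are at most $L^{Cm}$ pairs consisting of a partition and a subclass. By Minkowski's inequality, it suffices to bound the second moment for each pair by $M_0^2N^{-\delta+o(\delta)}$.

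Fix a pair, and fix $x\in\mcx$ producing a member of the subclass. All members then satisfy $h_i\le eN^{x_i}/q$. We use three bounds.
\begin{itemize}
\item The number of tuples is $\preceq q^{-m-1}N^{\lambda+s_x}$.
\item The number of tuples extending a given $\bj_F$ is $\preceq q^{-|I_1|}N^{s_x-s_x(F)}$. To see this, insert the missing points one at a time. When inserting $i$, take a point $i'$ attaining the minimum in \eqref{eq:incr}. There are at most $emN^{x(i,i')}/q$ choices for $j_i$, and the exponents $x(i,i')$ add up to $s_x-s_x(F)$.
\item For any $\bj$ and $y_T$, we have $\int f_\bj\,dy_{I_3}\preceq q^{|I_3|}N^{\frac d2(s_x-s_x(T))}$. Indeed, $f_\bj=1$ implies $|y_i-y_{i'}|\le CmN^{(x(i,i')-1)/2}$ by the Cauchy--Schwarz inequality. Insert the points of $I_3$ in the same manner and apply \eqref{eq:scale}.
\end{itemize}
Use orthogonality in $\bj_F$, and apply the Cauchy--Schwarz inequality to the sum over the extensions of $\bj_F$. The second moment is then at most $q^{2|I_1|+|I_2|}$ times the product of the three bounds. The powers of $q$ cancel, and by \eqref{eq:M0} the result is
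\[
\preceq M_0^2N^{-\chi},\qquad\chi=\lambda+s_x(F)+\frac d2\big(s_x(T)-s_x\big).
\]
It remains to show that $\chi\ge\delta-o(\delta)$.

Let $d\ge3$. Tightness and the shift in the definition of $\mcx$ give $s_x(I)\ge s_x+\delta$ for every nonempty proper subset $I$. Since $\lambda=-s_x+o(\delta)$ and one of $F,T$ is proper, the claim follows.

Let $d=2$. It suffices to show that $s_x(F)+s_x(T)-s_x\ge-\ell$. The increment \eqref{eq:incr} decreases as $I$ grows. If $F\cap T\ne\emptyset$, this gives $s_x-s_x(F)\le s_x(T)-s_x(F\cap T)\le s_x(T)+\ell$. Otherwise pick $i\in T$. The same argument gives $s_x-s_x(F\cup\{i\})\le s_x(T)$, while $s_x(F\cup\{i\})\le s_x(F)+\ell$ by \eqref{eq:incr}.
\end{proof}

\section{Proofs of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:path}}

We condition on $(\epsilon_b,V_b)$. The map $y\mapsto\epsilon_by+V_b$ preserves the uniform law and all the distances involved, so we omit it from the notation. Let $\Omega_n\in\mcf_1$ be the event on which the following hold.
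\begin{itemize}
\item[(i)] For all $s<t$ in $\{t_0,\dots,t_n\}$, we have $|\ly_t-\ly_s|\le L\sqrt{t-s}$ in $\R^d$.
\item[(ii)] For all such $s<t$ in a common block $b$,
\[
|\ly_t-\ly_s-S_{b\Delta}^{1/2}(w_t-w_s)|\le\eta K^{-1/2}\sqrt{t-s}.
\]
\item[(iii)] For every window and every $h\in\mch$, at least $k\sfP^m$ of the $k$ tuples with lags $h$ satisfy
\[
\sum_{i=1}^m\frac{|w_{t_{j_i}}-w_{t_{j_{i-1}}}|^2}{t_{j_i}-t_{j_{i-1}}}\le\upsilon dm.
\]
\end{itemize}
The exponential inequality for continuous martingales shows that (i) fails with probability at most $Cn^2e^{-cL^2}$. In (ii), the drift contributes at most $K\sqrt{\Delta(t-s)}$, and the martingale part has quadratic variation at most $C\Delta^{2/K}(t-s)$. Hence (ii) fails with probability at most $Cn^2\exp(-c\Delta^{-2/K})$.

The sum in (iii) has the $\chi^2_{dm}$ distribution. By Cram\'er's theorem, the inequality in (iii) has probability $(\upsilon e^{1-\upsilon})^{dm/2}e^{o(m)}\ge2\sfP^m$. Split the $k$ starting indices into residue classes modulo $\sum_ih_i$. Within a class the events are independent, and by Lemma \ref{lem:count} each class has at least $N^{\delta/2}-1$ members. By Hoeffding's inequality, (iii) fails with probability at most $n^{m+2}\exp(-\sfP^{2m}N^{\delta/2})\to0$. Thus $P[\Omega_n]\to1$ uniformly.

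We now condition on $\mcf_1$ and work on $\Omega_n$. Fix a block $b$, a cell and $S_0$. There are two situations of interest.

First, suppose that the path is outside the cell at all sampling times of the windows of this block. Then $M=0$ in each window. By \eqref{eq:fluct} and Chebyshev's inequality, the event $\W>M_0/2$ has probability at most $1/4$.

Second, suppose that $S_{b\Delta}$ matches $S_0$ and that the center of the cell is within $r_n/2$ of $\ly_{b\Delta}$. By (i), the sampled path stays within $2L^2\sqrt\tau\le r_n/2$ of $\ly_{b\Delta}$ throughout the windows, so it stays in the cell. By (ii) and \eqref{eq:const}, each tuple counted in (iii) satisfies
\[
\bigg(\sum_{i=1}^m\frac{|\ly_{t_{j_i}}-\ly_{t_{j_{i-1}}}|_{S_0}^2}{t_{j_i}-t_{j_{i-1}}}\bigg)^{1/2}\le(1+\eta)\sqrt{\upsilon dm}+\eta\sqrt m\le\sqrt{dm/p}.
\]
Therefore $M\ge M_0$ in each window. Since $M_0\to\infty$, \eqref{eq:fluct} shows that $\W>M_0/2$ has probability at least $3/4$.

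The windows are conditionally independent. In either situation, the majority vote therefore has the wrong outcome with probability at most $e^{-L^2/8}$. There are $O(n^{d+1})$ choices of block, cell and $S_0$, so with probability tending to $1$ no vote is wrong. Every accepted cell is then visited by the path during the windows, so its center is within $2r_n$ of $\ly_{b\Delta}$. Since $\tau\le N^{\ell-1+o(1)}$ and $\ell<\bar\ell$, we have $2r_n\le\sqrt\Delta$. This proves (1). If $\alpha(S_{b\Delta})\ge a$, the second situation occurs for some cell and some $S_0$. This proves (2).

For the last assertion, keep every $\lceil\Delta^{-1/2}\rceil$-th block in $I$. Form the realized covariance of the corresponding $\hat y_b$, using shortest representatives of their increments, and return $0$ if one of these blocks abstains. On the stated event, with probability tending to $1$, (1), (2) and (i) show that each of the $O(\Delta^{-1/2})$ increments is within $2\sqrt\Delta$ of the true one. The sum of the squared errors is thus $O(\sqrt\Delta)$. The realized covariance of the true increments converges in probability to $\int_IS_t\,dt$, and the Cauchy--Schwarz inequality concludes the proof. \qed

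\subsection{Lower bounds: proof of Theorem \ref{thm:main}(1) and (2)}

Part (1) follows from Lemma \ref{lem:KL} and Pinsker's inequality.

For (2), fix $\theta$ and put $\underline S_t=S(X_t,\theta)-3\varsigma I_d$. If $\varsigma>0$ is small enough, then $\underline S_t$ is positive definite and there is $\ell\in(0,1]$ such that
\[
\ell\max_t\alpha(\underline S_t)<1,\qquad1-\ell\le2\rho(\theta)+\ve.
\]
We describe the sample by the coordinates $\sqrt n(Y_j-Y_{j-1})$, $j=1,\dots,n$, where $Y_0:=0$. This is a bijection onto the torus $(\R^d/\sqrt n\mathbb Z^d)^n$, and it preserves the uniform law. In these coordinates, let $u^{\theta'}$ be the density of the sample under $\theta'$, and let $\underline u$ be the density under the volatility $\underline S$. Both are smooth and positive. Lemma \ref{lem:KL} gives $\Ent(\underline u)\le CLN^{2\rho(\theta)+\ve}$.

For $\theta'$ near $\theta$ we have $S(X_t,\theta')-\underline S_t\ge2\varsigma I_d$. Take a sample generated under $\underline S$. To \emph{all} of its records, add an independent Gaussian martingale with volatility $S(X_t,\theta')-\underline S_t$, started at $0$. The shifted spikes are again independent and uniform, and they are independent of the shifted path. The new sample therefore has the law $P_{n,\theta'}$. In other words,
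\[
u^{\theta'}=\underline u*N(0,\Sigma(\theta')),\qquad
\Sigma(\theta')=\operatorname{diag}\Big(n\int_{t_{j-1}}^{t_j}\{S(X_t,\theta')-\underline S_t\}\,dt\Big)_{j\le n}\ge2\varsigma I.
\]
The derivative of $u^{\theta'}$ in a unit direction $e$ is thus $\partial_eu^{\theta'}=\frac12\tr(A\nabla^2u^{\theta'})$, where $A=\partial_e\Sigma(\theta')$ satisfies $\|A\|\le C$. We apply Lemma \ref{lem:fisher} to $u_0=\underline u*N(0,\Sigma(\theta')-2\varsigma I)$. Since $\Ent(u_0)\le\Ent(\underline u)$ by convexity,
\[
\Big(\int|\partial_eu^{\theta'}|\Big)^2\le\int\frac{(\partial_eu^{\theta'})^2}{u^{\theta'}}\le CLN^{2\rho(\theta)+\ve}.
\]
Integration along the segment from $\theta$ to $\theta_n$ yields $\int|u^{\theta_n}-u^\theta|\le C\sqrt L\,N^{-\ve/2}\to0$. \qed

\subsection{Upper bound: proof of Theorem \ref{thm:main}(3)}

All estimates below are uniform in $\theta$. First fix a level and an interval $I=[s,s']$ of the partition. Let $\xi_b=\ly_{(b+1)\Delta}-\ly_{b\Delta}\in\R^d$. Let $e_b$ be the shortest representative of $\hat y_b-\ly_{b\Delta}$ if the rule does not abstain and this vector has length at most $\sqrt\Delta$. Otherwise let $e_b=0$.

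We claim that the pairs $(\xi_b,e_b)$ are independent and centered. Put $V'_b=V_b+\epsilon_b\ly_{b\Delta}$. In block $b$ the rule is applied to $\epsilon_b(Y_j-\ly_{b\Delta})+V_b'$. If it returns $y$, then $\hat y_b-\ly_{b\Delta}=\epsilon_b(y-V'_b)$. Given $\mcf_1$, the $B_j$ and the signs, the variables $V'_b$ and $U_j-\ly_{b\Delta}$ are independent and uniform. Since $\ly$ has independent increments, the pairs $(\xi_b,e_b)$ are independent. Moreover, the vector of the $Y_j-\ly_{b\Delta}$ in block $b$ has a symmetric law. The input of the rule and $V'_b$ are therefore jointly independent of $\epsilon_b$, so that $e_b$ is symmetric. This proves the claim.

Define $\tilde\Psi$ by \eqref{eq:Vhat}, with $\hat\xi_b$ replaced by $\xi_b+e_{b+1}-e_b$. Its $b$th summand is
\[
(\xi_b-e_b+e_{b+1})(\xi_{b-1}-e_{b-1}+\xi_b+\xi_{b+1}+e_{b+2})^\top,
\]
which has the expectation
\[
\int_{b\Delta}^{(b+1)\Delta}S(X_t,\theta)\,dt+E[e_{b+1}\xi_{b+1}^\top]-E[e_b\xi_b^\top].
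\]
The last two terms are $O(\Delta)$ and telescope. The summands are $3$-dependent and have second moments $O(\Delta^2)$. Consequently,
\begin{equation}\label{eq:mse}
E_\theta\big[\|\tilde\Psi-\Psi_\theta\|_{L^2(I)}^2\big]\le C\Delta.
\end{equation}
By Theorem \ref{thm:path}(1) and property (i) above, with probability tending to $1$ we have $\hat\Psi=\tilde\Psi$ for every level and every interval without abstention. By Assumption \ref{A:id}, the $\mathcal C^1$ map $\theta\mapsto\Psi_\theta\in L^2(I)$ is injective and has an injective differential. Since $\Theta$ is compact and convex, $\|\Psi_\theta-\Psi_{\theta'}\|_{L^2(I)}\ge c|\theta-\theta'|$. For the selected level and interval it follows that, with probability tending to $1$,
\begin{equation}\label{eq:mindist}
c|\hat\theta_n-\theta|\le2\|\tilde\Psi-\Psi_\theta\|_{L^2(I)}.
\end{equation}

If $\rho(\theta)<\ve/2$, the assertion is trivial because $\Theta$ is bounded. Otherwise $1/\alpha^*(\theta)\le1-\ve$. Let $i^*$ be the smallest integer with $(i^*-2)/g\ge1/\alpha^*(\theta)$. Then $i^*/g<1/\alpha^*(\theta)+\ve\le1$, so $i^*$ is one of the levels. On an interval of the partition containing a maximizer of $\alpha(S(X_t,\theta))$, we have $\alpha(S(X_t,\theta))\ge g/(i^*-1)$ throughout. By Theorem \ref{thm:path}(2), with probability tending to $1$ a level at most $i^*$ is selected. At each such level,
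\[
\Delta\le2N^{i^*/g-1}\le2N^{-2\rho(\theta)+\ve}.
\]
There are only finitely many levels and intervals. Hence \eqref{eq:mse}, \eqref{eq:mindist} and Markov's inequality give $|\hat\theta_n-\theta|=O_p(N^{-\rho(\theta)+\ve/2})$ uniformly in $\theta$, which proves (3). \qed

\end{document}
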